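\documentclass[11pt,letterpaper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\wcost}{wcost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\R}{\mathbb{R}}

\title{Coresets for Fair Clustering in Metric and Euclidean Spaces\\ from Hall's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fair clustering, every cluster must contain each protected group in a prescribed proportion. Bandyapadhyay, Fomin and Simonov [ICALP, 2021] proved that random sampling gives small coresets for fair $k$-median and $k$-means, in general metrics and in Euclidean spaces. We give a short, self-contained proof of their theorem, with the same running time and success probability and with smaller coresets.

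The proof rests on one observation. By Hall's marriage theorem, an assignment of the input can be handed over to a sample, and back, as soon as the sample has about the right weight in every union of $k$ balls. What remains is to count such unions and apply Hoeffding's inequality. One argument covers both objectives, both kinds of spaces, overlapping groups, and both sides of the coreset inequality. It uses no dual prices, no nets, and no distinction between near and far centers.
\end{abstract}

\section{Introduction}\label{sec:intro}

The $k$-median and $k$-means problems ask for $k$ centers and an assignment of the data points to them that minimizes the sum of the distances, or of their squares. Chierichetti et al.~\cite{CKLV} added the requirement that the clusters be \emph{fair}. In the general model of Bercea et al.~\cite{Bercea} and Bera et al.~\cite{Bera}, the data comes with $\ell$ groups, and group $j$ must make up between a $\beta_j$ and an $\alpha_j$ fraction of each cluster. This is called \emph{$(\alpha,\beta)$-fair clustering}. As in~\cite{Bera}, the groups may overlap, and we write $\Gamma$ for the number of different membership patterns among the points.

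A \emph{coreset} is a small weighted subset of the data on which every solution costs about as much as on the whole. Schmidt et al.~\cite{SSS} and Huang et al.~\cite{HJV} built coresets for fair clustering in $\R^d$ of size exponential in $d$, and asked whether sampling could do better. The obstacle is that a point need not go to its nearest center. The cost is the optimum of a transportation problem rather than a sum of independent contributions, so the usual tail bounds do not apply to it. Bandyapadhyay, Fomin and Simonov~\cite{BFS} overcame this obstacle. Their coresets are \emph{universal}: they preserve the cost for all centers and all prescriptions of how many points each group sends to each center.

\subsection{Our Results and Contributions}

We give a new proof of the main theorem of~\cite{BFS} (Theorem~1.1 of the arXiv version, made formal in its Theorems~4.1, 5.1, 6.1 and~7.2), in the following stronger form. Throughout, $z=1$ stands for $k$-median and $z=2$ for $k$-means.

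\begin{theorem}[Informal]\label{thm:informal}
With probability at least $1-1/n$, a universal coreset of size $O(\Gamma(k\log n)^2/\epsilon^{2z})$ can be computed in $O(n(k+\ell))$ time, and in $O(nk)$ time for disjoint groups. In $\R^d$, where a distance takes $O(d)$ time to evaluate, the size grows by an additive $O(kd\log n/\epsilon^{2z})$.
\end{theorem}

The formal statement is Theorem~\ref{thm:main}, and Table~\ref{tab:sizes} shows that it implies all four size bounds of~\cite{BFS}. The weights come out as integers, which the algorithmic applications in~\cite{BFS} require. Our contribution is the proof: smaller coresets are by now known, as we discuss next.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}
\hline
 & \cite{BFS} & Theorem~\ref{thm:main}\\
\hline
metric $k$-median & $\Gamma\epsilon^{-3}k^2\log^2 n$ & $\Gamma\epsilon^{-2}k^2\log^2 n$\\
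metric $k$-means & $\Gamma\epsilon^{-5}k^7\log^7 n$ & $\Gamma\epsilon^{-4}k^2\log^2 n$\\
$k$-median in $\R^d$ & $\Gamma\epsilon^{-3}k^2\log n\,(\log n+d\log\frac1\epsilon)$ & $\epsilon^{-2}(\Gamma k^2\log^2 n+kd\log n)$\\
$k$-means in $\R^d$ & $\Gamma\epsilon^{-5}k^7\log^6 n\,(\log n+d\log\frac1\epsilon)$ & $\epsilon^{-4}(\Gamma k^2\log^2 n+kd\log n)$\\
\hline
\end{tabular}
\caption{Sizes of universal coresets, up to constant factors.}
\label{tab:sizes}
\end{table}

\subsection{Comparison with Related Work}

The proof in~\cite{BFS} follows Cohen-Addad and Li~\cite{CL}. It samples from the rings of Chen~\cite{Chen}, views the cost of the sample as the value of a random minimum-cost flow, and shows that this value is concentrated. It then bounds the expectation from below by convexity and from above by rerouting flow. The rings are exposed one at a time, $k$-means needs a second rerouting analysis, and $\R^d$ needs grids of candidate centers. Braverman et al.~\cite{BCJ} and Huang, Li, Lu and Wu~\cite{HLLW} refined this approach and removed the dependence on $n$ in $\R^d$.

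The simplest earlier proof that we know, and the closest to ours, is due to Prabhu, Schwiegelshohn, Shyam and Waingarten~\cite{PSSW}. By linear programming duality, they reduce the problem to estimating the sums $\sum_p\min_i(\dist(p,c_i)^z+y_i)$ for all centers $c_i$ and all prices $y\in\R^k$. For one group they obtain the optimal size $O(k\epsilon^{-2}\log n)$ in finite metrics. Prabhu, Schwiegelshohn and Shyam~\cite{PSS} use the same framework to reach nearly optimal sizes in $\R^d$.

Part of the work in those papers serves their sharper bounds. But even for the bounds of~\cite{BFS}, that route takes three steps besides duality and a tail bound. The continuum of prices is reduced to a finite family. For $k$-means the summands are not Lipschitz, so distant centers are first truncated. In $\R^d$ the centers are discretized as well.

Our proof has none of these approximation steps. Hall's theorem is also a min-max theorem, but we apply it to a graph that records only which of two points is closer to a center. Its certificate is a subset of the input, not a real-valued function. Subsets can simply be counted, and their indicators are bounded wherever the centers lie and whatever $z$ is. The objective enters the matching argument only through the triangle inequality of the $\ell_z$ norm.

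\subsection{Other Related Work}

Several ingredients are borrowed. Sampling inside parts of small diameter is due to Chen~\cite{Chen}, and we compute the parts by a variant of the successive sampling of Mettu and Plaxton~\cite{MP}. Giving each part a number of samples proportional to its cost appears in~\cite{HLLW,PSSW}, and \cite{PSSW} also applies one Hoeffding bound to all parts together. Unions of $k$ balls are a standard range space for \emph{unconstrained} coresets~\cite{FL,BCJ}. Bounding the number of unmatched points by a discrepancy, through Hall's theorem, is classical in the study of random geometric matchings; see Leighton and Shor~\cite{LS}. Esfandiari et al.~\cite{EMZ} use a different counting argument, based on curved halfspaces, for Euclidean coresets that slightly violate capacities. What we believe to be new is Lemma~\ref{lem:transfer}, which says that unions of balls control the cost under exact assignment constraints too.

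\paragraph{Organization.} Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:tech} explains the idea. Section~\ref{sec:main} contains the construction and its analysis, and Section~\ref{sec:concl} lists open questions. The standard partitioning step is proved in Appendix~\ref{app:cells}.

\section{Preliminaries}\label{sec:prelim}

The input is a set $P$ of points and a set $F$ of candidate centers in a space with metric $\dist$. In the \emph{metric case}, $n=|P\cup F|$ is finite and a distance is evaluated in constant time. In the \emph{Euclidean case}, $P\subset F=\R^d$ and $n=|P|$. We assume $n\ge2$ and $0<\epsilon\le1/2$. Balls are closed, and a ball of negative radius is empty. Let $\OPT$ be the minimum of $\sum_{p\in P}\dist(p,C)^z$ over all sets $C\subseteq F$ of $k$ centers.

The groups are subsets $P_1,\dots,P_\ell$ of $P$. Two points are in the same \emph{class} if they belong to the same groups. So there are $\Gamma$ classes, and each group is a union of classes. Disjoint groups are given by one label per point.

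A weighted subset $W$ of $P$ is given by a function $w\colon P\to\R_{\ge0}$. Its size is the number of points of positive weight, and $w(S)=\sum_{p\in S}w(p)$. An \emph{assignment} of $w$ to $C=\{c_1,\dots,c_k\}$ is a map $\psi\colon P\times C\to\R_{\ge0}$ with $\sum_i\psi(p,c_i)=w(p)$ for all $p$. Its cost is
\[
\cost(\psi)=\sum_{p,i}\psi(p,c_i)\dist(p,c_i)^z .
\]
A \emph{coloring constraint} is a matrix $M$ of non-negative integers whose columns are indexed either by the groups or by the classes. Both versions occur in~\cite{BFS}, and we allow both. An assignment \emph{satisfies} $M$ if, for all $i$ and $j$, group (or class) $j$ sends total weight $M_{ij}$ to $c_i$. Let $\wcost(W,M,C)$ be the least cost of an assignment of $w$ that satisfies $M$, or $\infty$ if there is none. For the all-ones weight function $\mathbf 1$ we write $\cost(P,M,C)$.

\begin{definition}[Universal coreset \cite{SSS,HJV,BFS}]
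$W$ is a \emph{universal coreset} if, for all sets $C\subseteq F$ of $k$ centers and all coloring constraints $M$,
\[
(1-\epsilon)\cost(P,M,C)\le\wcost(W,M,C)\le(1+\epsilon)\cost(P,M,C).
\]
\end{definition}

Whether a clustering is $(\alpha,\beta)$-fair depends only on how many points each class sends to each center. The fair cost of $C$ is thus a minimum of $\cost(P,M,C)$ over a family of constraints, and a universal coreset preserves it. We use two textbook facts.

\begin{proposition}[Hall's theorem, deficiency form \cite{Hall,Ore}]\label{prop:hall}
Every finite bipartite graph with sides $A,A'$ has a matching and a set $S\subseteq A$ such that exactly $|S|-|N(S)|$ vertices of $A$ are unmatched. Here $N(S)$ is the set of neighbors of $S$.
\end{proposition}

\begin{proposition}[Hoeffding \cite{Hoeffding}]\label{prop:hoeffding}
If $X$ is a sum of independent random variables, the $i$-th of which lies in an interval of length $a_i$, then $\Pr[|X-\mathbb E X|\ge\lambda]\le2\exp(-2\lambda^2/\sum_i a_i^2)$ for all $\lambda>0$.
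\end{proposition}

\section{Our Techniques}\label{sec:tech}

Consider a set $Q$ of points of one class, of diameter $r$, and a sample of $Q$ of total weight $|Q|$. Take any assignment of $Q$ to $k$ centers. Think of a point $p$ assigned to $c$ as holding a seat at $c$. We want to give all seats to the sample, so that every center keeps its load. Let a sample point \emph{qualify} for the seat of $p$ if it is at least as close to $c$ as $p$ is.

The points that qualify for one seat form a ball around a center. Concentric balls are nested, so the points that qualify for some seat in a set $S$ form a union of only $k$ balls. This union contains the $|S|$ present holders of the seats. If the sample underestimates no union of $k$ balls by more than $\delta$, then Hall's theorem fills all but $\delta$ seats with qualified points, at no extra cost. The other seats are filled arbitrarily, and each of their distances grows by at most $r$.

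Nothing here depends on which of the two sets is the sample, so the argument also runs backwards. It remains to show that a random sample estimates unions of balls well.

\section{Coreset Construction for $k$-median and $k$-means}\label{sec:main}

The formal version of Theorem~\ref{thm:informal} reads as follows.

\begin{theorem}\label{thm:main}
For $z\in\{1,2\}$, there is a randomized algorithm that outputs a subset $W$ of $P$ with integer weights which, with probability at least $1-1/n$, is a universal coreset.
\begin{itemize}
\item In the metric case, the size is $O(\epsilon^{-2z}\,\Gamma k^2\log^2 n)$ and the time is $O(nk+n\ell)$.
\item In $\R^d$, the size is $O(\epsilon^{-2z}(\Gamma k^2\log^2 n+kd\log n))$ and the time is $O(nkd+n\ell)$.
\end{itemize}
For disjoint groups the term $n\ell$ can be dropped.
\end{theorem}

The algorithm starts from a partition that ignores the groups and the constraints.

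\begin{lemma}\label{lem:cells}
In $O(nk)$ time ($O(nkd)$ in $\R^d$) one can partition $P$ into $O(k\log n)$ sets $Q$ and compute numbers $r_Q\ge\diam(Q)$ such that, with probability at least $1-1/(2n)$,
\[
\Phi:=\sum_Q|Q|\,r_Q^z\le128\,\OPT .
\]
\end{lemma}

Up to the constant, Chen's rings~\cite{Chen} around any constant-factor solution with $O(k)$ centers form such a partition, and the earlier proofs take that solution as a black box. We include a direct proof in Appendix~\ref{app:cells} only to get the time and the probability simultaneously for every $k$.

Split each set of the partition by class, and let the pieces inherit $r_Q$. This does not change $\Phi$. We call the non-empty pieces \emph{cells}; there are $K=O(\Gamma k\log n)$ of them. Put $L=n$ in the metric case and $L=n^{2d}$ in $\R^d$, and let
\[
\eta=\frac{(\epsilon/3)^z}{128},\qquad s=\eta^{-2}\ln\bigl(4n\cdot L^k(n+1)^{kK}\bigr).
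\]

\paragraph{Random Sampling.} Cut each cell $Q$ arbitrarily into \emph{blocks} of $\lceil\Phi/(s\,r_Q^z)\rceil$ points, the last one possibly smaller. A cell with $r_Q=0$ is a single block. From each block, independently, choose one point uniformly at random and give it the size of the block as its weight. The chosen points form $W$.

\medskip
The weights $w$ are integers, and $w(Q)=|Q|$ for every cell. A cell with $r_Q>0$ has at most $1+s|Q|r_Q^z/\Phi$ blocks. So the size of $W$ is at most
\[
K+s=O\bigl(\epsilon^{-2z}(kK\log n+k\log L)\bigr),
\]
as claimed. Radix sort finds the classes in $O(n\ell)$ time, and for disjoint groups they are given. Apart from this and Lemma~\ref{lem:cells}, the algorithm takes $O(n)$ time.

\subsection{The Analysis}

Call $T\subseteq P$ a \emph{test set} if there are centers $c_1,\dots,c_k\in F$ such that, inside each cell, $T$ coincides with a union of $k$ balls centered at $c_1,\dots,c_k$. The radii may differ from cell to cell. The \emph{discrepancy} of $W$ is
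\[
\Delta=\max_{\text{test sets }T}\ \Bigl|\sum_{\text{cells }Q}r_Q^z\,\bigl(w(T\cap Q)-|T\cap Q|\bigr)\Bigr| .
\]
The analysis consists of two lemmas. The first involves no randomness, and the second no assignments.

\begin{lemma}\label{lem:transfer}
For every set $C$ of $k$ centers and every coloring constraint $M$, either $\cost(P,M,C)$ and $\wcost(W,M,C)$ are both infinite, or
\[
\bigl|\wcost(W,M,C)^{1/z}-\cost(P,M,C)^{1/z}\bigr|\le\Delta^{1/z}.
\]
\end{lemma}

\begin{lemma}\label{lem:disc}
For any fixed cells, $\Delta\le\eta\Phi$ with probability at least $1-1/(2n)$.
\end{lemma}

With probability at least $1-1/n$, the bounds of Lemmas~\ref{lem:cells} and~\ref{lem:disc} both hold. Then, for all $C$ and $M$,
\[
\Delta\le(\epsilon/3)^z\,\OPT\le(\epsilon/3)^z\cost(P,M,C).
\]
By Lemma~\ref{lem:transfer}, $\wcost(W,M,C)$ lies between $(1-\epsilon/3)^z$ and $(1+\epsilon/3)^z$ times $\cost(P,M,C)$. Both factors are in $[1-\epsilon,1+\epsilon]$. This proves Theorem~\ref{thm:main}, given the two lemmas.

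\subsection{Proof of Lemma~\ref{lem:transfer}}

Let $(u,u')$ be either $(\mathbf 1,w)$ or $(w,\mathbf 1)$, and suppose $\psi$ is a cheapest assignment of $u$ that satisfies $M$. It suffices to find an assignment $\psi'$ of $u'$ that satisfies $M$ and has $\cost(\psi')^{1/z}\le\cost(\psi)^{1/z}+\Delta^{1/z}$.

We may take $\psi$ to be a vertex of a polytope with integer data, so its values are rational, with a common denominator $D$. Let $A$ consist of $D\,u(p)$ copies of each point $p$, and $A'$ of $D\,u'(p)$ copies, each copy having weight $1/D$. Then $\psi$ can be viewed as sending each $a\in A$ to a single center $c(a)$.

Fix a cell $Q$, and let $A_Q\subseteq A$ and $A'_Q\subseteq A'$ be the copies of its points. Both sets have $D|Q|$ elements. Join $a\in A_Q$ to $a'\in A'_Q$ if
\[
\dist(a',c(a))\le\dist(a,c(a)).
\]
Proposition~\ref{prop:hall} gives a matching and a set $S\subseteq A_Q$ such that $m_Q=|S|-|N(S)|$ elements of $A_Q$ are unmatched. Let
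\[
T_Q=\{p\in Q:\ \dist(p,c(a))\le\dist(a,c(a))\text{ for some }a\in S\}.
\]
Every element of $S$ is a copy of a point of $T_Q$, and $N(S)$ consists of all copies in $A'$ of points of $T_Q$. Hence $m_Q\le D\,(u(T_Q)-u'(T_Q))$. Among the balls that define $T_Q$, only the largest one around each center matters. So $\bigcup_QT_Q$ is a test set, and
\begin{equation}\label{eq:unmatched}
\sum_Qm_Q\,r_Q^z\le D\Delta .
\end{equation}

In each cell, extend the matching arbitrarily to a bijection $\pi\colon A_Q\to A'_Q$, and let $\psi'$ send $\pi(a)$ to $c(a)$. Every cell sends the same weight to every center as under $\psi$. Classes and groups are unions of cells, so $\psi'$ satisfies $M$. For $a\in A_Q$ we have
\[
\dist(\pi(a),c(a))\le\dist(a,c(a))+e(a),
\]
where $e(a)=0$ if $a$ was matched and $e(a)=r_Q$ otherwise. The triangle inequality for the $\ell_z$ norm and~\eqref{eq:unmatched} now give
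\[
\cost(\psi')^{1/z}\le\cost(\psi)^{1/z}+\Bigl(\frac1D\sum_{a\in A}e(a)^z\Bigr)^{1/z}\le\cost(\psi)^{1/z}+\Delta^{1/z},
\]
as required.\qed

\subsection{Proof of Lemma~\ref{lem:disc}}

\paragraph{Counting the Test Sets.} A center $c$ orders $P$ by distance from $c$, with ties broken by a fixed numbering of $P$. At most $L$ orders arise. In the metric case this holds because $|F|\le n$. In $\R^d$, the order is determined by the face containing $c$ in the arrangement of the $m=\binom n2$ bisecting hyperplanes, and there are at most $(2m+1)^d\le n^{2d}$ faces of all dimensions.\footnote{A new hyperplane cuts each face that it crosses into three, and these faces meet it in distinct faces of an arrangement in dimension $d-1$. So the maximum number of faces obeys $f(m,d)\le f(m-1,d)+2f(m-1,d-1)$, with $f(0,d)=f(m,0)=1$. Induction gives $f(m,d)\le(2m+1)^d$.}

A ball around $c$ meets a cell in a prefix of that cell in the order of $c$. A test set is therefore determined by $k$ orders and $kK$ prefix lengths, and there are at most $L^k(n+1)^{kK}$ test sets.

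\paragraph{A Single Test Set.} If $\Phi=0$ then $\Delta=0$, so assume $\Phi>0$ and fix a test set $T$. For a block $B$ of a cell $Q$, let $X_B=|B|\,r_Q^z$ if the point chosen from $B$ is in $T$, and $X_B=0$ otherwise. These variables are independent. Their sum is $X=\sum_Qr_Q^z\,w(T\cap Q)$, and $\mathbb EX=\sum_Qr_Q^z\,|T\cap Q|$.

If $|B|=1$, then $X_B$ is constant. Otherwise it lies in an interval of length
\[
|B|\,r_Q^z\le2(|B|-1)\,r_Q^z\le2\Phi/s .
\]
These lengths add up to at most $\Phi$, so their squares add up to at most $2\Phi^2/s$. By Proposition~\ref{prop:hoeffding},
\[
\Pr\bigl[|X-\mathbb EX|\ge\eta\Phi\bigr]\le2e^{-\eta^2s}=\frac1{2n\cdot L^k(n+1)^{kK}} .
\]
A union bound over the test sets finishes the proof.\qed

\section{Conclusions and Open Questions}\label{sec:concl}

The coreset theorem of~\cite{BFS} follows from Hall's theorem and a discrepancy bound for unions of balls. The proof of Lemma~\ref{lem:transfer} applies to every $z\ge1$ and to all non-negative integer weights with $w(Q)=|Q|$ on each cell. So any other way of making $\Delta$ small also gives a universal coreset.

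Our bounds are quadratic in $k$, because a test set chooses $k$ radii in every cell, and for $k$-means they scale as $\epsilon^{-4}$. Can a matching argument of similar length reach the optimal sizes of~\cite{PSSW,PSS}? It would also be interesting to know what Lemma~\ref{lem:transfer} yields in low dimensions, where discrepancy theory beats random sampling.

\appendix
\section{Proof of Lemma~\ref{lem:cells}}\label{app:cells}

We use successive sampling~\cite{MP}, and boost each round by cheap repeated trials. Fix an odd $t=\Theta(\log n)$ with $2te^{-t/8}+2^{-t}\le1/(2n^2)$. Start with $U=P$, and repeat the following round while $u=|U|$ is positive. For a set $Y$, let $\rho(Y)$ be the $\lceil u/4\rceil$-th smallest of the distances $\dist(p,Y)$, $p\in U$.
\begin{enumerate}
\item Run $t$ trials. A trial draws $8k$ points, which form a set $Y$, and $t$ further \emph{probes}, all independently and uniformly from $U$. Its \emph{score} is the median of the distances from the probes to $Y$.
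\item Take the set $Y$ of a trial with the lowest score. Remove from $U$ the $\lceil u/4\rceil$ points closest to $Y$. Partition them according to their nearest point of $Y$, and give each part $Q$ the value $r_Q=2\rho(Y)\ge\diam(Q)$.
\end{enumerate}
Each round removes at least a quarter of $U$, so there are $O(\log n)$ rounds and $O(k\log n)$ parts. With linear-time selection a round takes $O(kt^2+ku)$ time. The total is $O(k\log^3n+kn)=O(nk)$, times $d$ in $\R^d$.

Let $\delta_1\ge\delta_2\ge\cdots$ be the distances from the points of $P$ to an optimal set $C^*$ of $k$ centers, so that $\OPT=\sum_j\delta_j^z$. Fix a round, condition on $U$, and put $\delta=\delta_{\lceil u/8\rceil}$. We bound two probabilities for a single trial.

\emph{The score is below $\rho(Y)$ with probability at most $2e^{-t/8}$.} Given $Y$, fewer than a quarter of the points of $U$ are at distance less than $\rho(Y)$ from $Y$. More than half of the probes would have to be among them, so Proposition~\ref{prop:hoeffding} applies with $\lambda=t/4$.

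\emph{The score is above $2\delta$ with probability at most $1/2$.} Fewer than $u/8$ points are farther than $\delta$ from $C^*$. The rest of $U$ splits into at most $k$ sets of diameter at most $2\delta$. If such a set is a fraction $x$ of $U$, then the probability that it contains a given probe and no point of $Y$ is $x(1-x)^{8k}\le1/(8k)$. So a probe is farther than $2\delta$ from $Y$ with probability at most $1/8+1/8=1/4$. By Markov's inequality, this happens to more than half of the probes with probability at most $1/2$.

By the choice of $t$, with probability at least $1-1/(2n^2)$ no trial scores below its $\rho(Y)$ and some trial scores at most $2\delta$. The selected set then has $\rho(Y)\le2\delta$. There are at most $n$ rounds, so this holds in all of them with probability at least $1-1/(2n)$.

In that case, number the points $|P|,|P|-1,\dots,1$ in the order of their removal. Point $j$ is removed in a round with $u\ge j$, so its part has $r_Q\le4\delta_{\lceil u/8\rceil}\le4\delta_{\lceil j/8\rceil}$. Therefore
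\[
\Phi\le4^z\sum_{j=1}^{|P|}\delta_{\lceil j/8\rceil}^z\le8\cdot4^z\,\OPT\le128\,\OPT,
\]
which proves the lemma.\qed

\end{document}
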